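# The price of separability in network revenue management on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far tractable upper bounds for network revenue management can lie above the optimal expected revenue. Resources are the edges of a tree, products are paths with at most $L$ edges, and demand is independent and may vary over time. This class contains bus lines and hub-and-spoke networks. We call a tree a feeder network if every product runs along a path toward a common root.

The deterministic, affine and separable piecewise linear bounds have a worst-case gap of order exactly $L^{2/3}$ on trees and $L^{1/2}$ on feeder networks. The same holds for the best partition into non-separable subnetworks of any fixed size. A polynomial-time policy attains these orders for arbitrary capacities, and the matching examples have unit capacities.

For unit capacities, we then give a linear program on overlapping subnetworks whose size is polynomial for each fixed $L$. It reduces the gap to $O(\log^2L)$ on feeder networks and to $O(L^{1/2}\log^2L)$ on trees. On trees, a polynomial gap cannot be avoided: for every $\varepsilon>0$ and every sufficiently large fixed $L$, approximating the optimal revenue within $L^{1/3-\varepsilon}$ is NP-hard.

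*Keywords:* Revenue management; Approximate dynamic programming; Non-separability; Tree networks; Prophet inequalities

## 1. Introduction and literature review

Most tractable upper bounds for network revenue management (NRM) describe each resource on its own. Laumer & Barz (2023) relax this by partitioning the resources into subnetworks, within which the value function approximation is unrestricted. In their experiments on bus lines and hub-and-spoke networks, the benefit depends on the network structure and is largest when capacity is scarce. This raises three questions. How much can separability cost? Do subnetworks recover that cost? If not, can another tractable method do so?

We study these questions on trees, which combine the long overlapping trips of a bus line with the branching of a hub. The *gap* of an upper bound is its ratio to the optimal expected revenue. With $L$ denoting the largest number of resources in a product, our contributions are as follows:

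1. For arbitrary capacities, we give a polynomial-time policy that earns an $\Omega(L^{-2/3})$ fraction of the deterministic bound on trees. On feeder networks, the fraction is $\Omega(L^{-1/2})$.
2. We prove that both orders are optimal, using instances with unit capacities. No partition into subnetworks of a fixed size improves the order of the gap.
3. For unit capacities and fixed $L$, we give a polynomial-size linear program on overlapping subnetworks, with a corresponding policy, whose gap has a smaller order. On feeder networks, the gap falls from polynomial to polylogarithmic in $L$.
4. We show that no polylogarithmic gap is achievable in polynomial time on general trees unless P = NP, even with unit capacities.

**Table 1.** Worst-case gaps. The last two rows concern unit capacities and fixed $L$.

| | Feeder networks | Trees |
|---|---|---|
| Separable bounds, and disjoint subnetworks of any fixed size | $\Theta(L^{1/2})$ | $\Theta(L^{2/3})$ |
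| Overlapping subnetworks | $O(\log^2L)$ | $O(L^{1/2}\log^2L)$ |
| NP-hard to achieve, for large $L$ | – | $L^{1/3-\varepsilon}$ |

The first row is tight. We do not close the distance between the exponents $1/3$ and $1/2$ in the other two rows.

### 1.1. Literature review

Adelman (2007) studies the affine approximation *AL* of the value function. Tong & Topaloglu (2014) and Vossen & Zhang (2015) obtain compact reductions for *AL*, and the latter also for the separable piecewise linear approximation *SPL*. Laumer & Barz (2023) extend these reductions to their subnetwork approximation *NSEP*. Adelman, Barz, & Olivares-Nadal (2025) generate non-separable basis functions dynamically.

On general networks, Ma, Rusmevichientong, Sumida, & Topaloglu (2020) guarantee a fraction $1/(1+L)$ of the optimal revenue. The refinements of Ma, MacRury, & Nuti (2024) remain of order $1/L$. On a line, the worst-case ratio between the hindsight optimum and the best policy is $\Theta(\log L/\log\log L)$, see Im & Wang (2011) and Chawla, Miller, & Teng (2019).

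Chawla et al. (2019) is the work closest to ours. For paths in trees, they give a guarantee that is logarithmic in the spread of the valuations. They also give a lower bound of order $\sqrt L$, up to a logarithmic factor. In terms of $L$ alone, this left the exponent between $1/2$ and $1$. We show that it is $2/3$ when each customer requests a single path.

Papadimitriou, Pollner, Saberi, & Wajc (2021) compare tractable policies with the optimal policy instead of the hindsight optimum. They prove hardness within a small constant factor for online matching. Against the same benchmark, Hu & Wu (2025) and Zhang, Li, & Huh (2026) obtain constant-factor policies for consecutive stays that are assigned to individual seats or rooms. Hu & Wu (2025) also solve the unit-capacity line exactly. Our hardness result shows that constant factors do not extend to trees.

Several of our tools have precedents:

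- The random marks in Section 3 are related to the roadblocks of Awerbuch, Gawlick, Leighton, & Rabani (1994).
- Replacing an adaptive policy by one simulated run is standard in work on adaptivity gaps (Gupta, Nagarajan, & Singla, 2017).
- Our linear program uses local distributions in the manner of Sherali & Adams (1990). It is rounded from the root downward, as in Gupta, Talwar, & Witmer (2013).
- The grouping of paths in Appendix E resembles the binning of Chekuri, Mydlarz, & Shepherd (2007).
- The hardness proof rests on a theorem of Minzer & Zheng (2024) and the usual randomized decoding of labels.

### 1.2. Outline

Section 2 introduces the model and the known bounds. Section 3 gives the policy for arbitrary capacities, and Section 4 the matching lower bound. Section 5 develops the linear program on overlapping subnetworks. Section 6 proves hardness, and Section 7 concludes. The longer proofs are in the appendices.

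## 2. Preliminaries

### 2.1. Model

Resources $i=1,\dots,I$ are the edges of a rooted tree and have integer capacities $c_i\ge1$. Products $j=1,\dots,J$ are simple paths with at most $L$ edges, where $L\ge2$. In each period $t=1,\dots,T$, independently of the other periods, at most one customer arrives. The customer asks for product $j$ with probability $p_{t,j}$. A sale earns $f_{t,j}\ge0$ and consumes one unit of every edge of the path. In each period, the seller decides which available products to offer. We write $Z$ for the optimal expected revenue.

We call a pair $a=(t,j)$ a *request*, with period $t(a)$, probability $p_a$ and fare $f_a$. We write $i\in a$ if its path contains edge $i$. Two requests *meet* if they share an edge. We write $b\prec a$ if they meet and $t(b)<t(a)$.

The *apex* of a path is its vertex closest to the root. The path consists of one or two *arms*, which descend from the apex. Its *first edges* are the top edges of its arms. The depth of an edge is the depth of its lower endpoint.

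Let $d\in\{1,2\}$ be the largest number of arms of a product. A *feeder network* has $d=1$; branching bus lines that converge on one terminal are an example. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

### 2.2. Known upper bounds

For $0<\kappa\le1$, consider

$$
DLP(\kappa):\quad \max\Big\{\sum_af_ax_a\ :\ \sum_{a\ni i}x_a\le c_i\ \ \forall i,\quad 0\le x_a\le\kappa p_a\ \ \forall a\Big\}.
$$

Its value is $Z_{DLP}(\kappa)$, and $Z_{DLP}:=Z_{DLP}(1)$ is the usual deterministic bound.

Given a partition of the resources into subnetworks, the program $P_{NSEP}$ of Laumer & Barz (2023) chooses one distribution $X_t$ per period. This is a distribution on pairs consisting of a remaining capacity vector and a feasible offer set. The objective is the expected revenue under these distributions, and $X_1$ starts from full capacity. The remaining constraints are flow balance: the distribution of each subnetwork's state under $X_{t+1}$ must equal the one obtained from $X_t$ after the sales of period $t$. For resources that are treated affinely, only the means must agree.

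Let $Z_{NSEP}$ be the optimal value, and let $Z^H_{NSEP}$ and $Z'_{NSEP}$ be the values of their heuristic and post-arrival reductions. Their Theorem 3 and the standard comparison of *AL* with the deterministic bound give

$$
Z\le Z_{NSEP}\le Z^H_{NSEP}\le Z'_{NSEP}\le Z_{AL}\le Z_{DLP}.\tag{1}
$$

Subnetworks of size one give *SPL*.

**Running Example.** Take a complete $B$-ary tree of depth $K=\lfloor L/d\rfloor$ with unit capacities, where $B\ge2$. There is one request, in a period of its own, for each path with exactly $d$ arms that all end at leaves.

Stage $k$ consists of the requests whose first edges have depth $k$. The stages arrive in the order $K,K-1,\dots,1$. Requests in stage $k$ have fare $B^{-k}$ and equal probabilities, chosen so that those with a given first edge have total probability $1/8$.

The expected demand for any edge is at most $\frac18(1+B^{-1}+\cdots)\le\frac14$. Each stage has total $\sum p_af_a=1/(8d)$. Hence $Z_{DLP}=K/(8d)$.

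### 2.3. Corresponding policies

A *plan* is a random vector $z$ with $0\le z_a\le p_a$, drawn before selling starts. When request $a$ arrives, it becomes a *candidate* with probability $z_a/p_a$. Candidates are sold whenever capacity permits, and all other requests are rejected. Given $z$, the candidates of different periods are independent.

With unit capacities, a candidate is sold if no earlier candidate meets it. The union bound then gives

$$
\Pr(a\text{ is sold}\mid z)\ \ge\ z_a\Big(1-\sum_{b\prec a}z_b\Big).\tag{2}
$$

## 3. A policy for arbitrary capacities

**Theorem 1.** *On every tree network with arbitrary capacities, a polynomial-time randomized policy earns $\Omega(L^{-d/(d+1)})\,Z_{DLP}$ in expectation. Hence every bound in (1) has gap $O(L^{d/(d+1)})$.*

The policy closes randomly chosen parts of the tree to local traffic. A request that enters such a part near its apex is then safe from local traffic on the rest of that arm.

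For an integer $w\ge1$, call an edge a *checkpoint* if its depth is a multiple of $w$. The *head* of an arm runs from the apex to its first checkpoint, inclusive. If the arm has no checkpoint, its head is the whole arm. A head has at most $w$ edges. Let $G(a)$ be the set of checkpoints in the heads of $a$, so that $|G(a)|\le d$.

Set

$$
w=\lceil L^{d/(d+1)}\rceil,\qquad \varphi=\frac{w}{4L},\qquad \gamma=\frac1{500},\qquad \theta=\gamma\varphi^d.
$$

Mark each checkpoint independently with probability $\varphi$. Request $a$ is *open* if both of the following hold:

- Every edge of $G(a)$ is marked.
- None of the first $L$ edges on the way from its apex to the root is marked.

Given a feasible solution $x$ of $DLP(1)$, set $z_a=\theta x_a\varphi^{-|G(a)|}$ if $a$ is open, and $z_a=0$ otherwise. This is a plan because $z_a\le\gamma x_a$. The following lemma is proved in Appendix A.

**Lemma 1.** *This plan sells each request $a$ with probability at least $\theta x_a/4$.*

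**Proof of Theorem 1.** Apply Lemma 1 to an optimal $x$, and use $\theta\ge\gamma L^{-d/(d+1)}/16$. □

## 4. The limits of disjoint subnetworks

**Theorem 2.** *For $d\in\{1,2\}$, every $L\ge2$ and every $\bar q\ge1$, there is an instance with unit capacities and at most $d$ arms per product such that*

$$
Z_{NSEP}\ \ge\ \frac{\lfloor L/d\rfloor^{d/(d+1)}}{64d}\,Z
$$

*for every partition into subnetworks of size at most $\bar q$.*

The instance grows with $\bar q$, but the factor does not depend on $\bar q$. By Theorem 1, the worst-case gap of each bound in (1) is therefore $\Theta(L^{d/(d+1)})$ for every fixed $\bar q$.

The proof uses a counting argument that we need again in Section 6. Let $\omega(e)$ be the fraction of all leaves that lie below edge $e$. Call an instance *staged* if it has the following properties:

- All capacities are one, and every arm ends at a leaf.
- The fare of each request equals $\omega(e)$ for each of its first edges $e$.
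- Requests arrive in stages, ordered by decreasing depth of their apex.

Consider the start of the stage in which $e$ is a first edge. Let $\psi(e)$ be the fraction of the leaves below $e$ that are joined to $e$ by unsold edges at that moment. Given $\tau>0$, call a request *thin* if $\psi(e)<\tau$ for all of its first edges.

**Lemma 2.** *In a staged instance, every policy earns at most $1/\tau$ from requests that are not thin, on every sample path.*

**Proof.** Let $F$ be the set of first edges of sold requests. Suppose that $e,e'\in F$ lie above the same leaf and that $e'$ is deeper. Then $e'$ was sold before the stage of $e$ began, so this leaf is not counted in $\psi(e)$. Each leaf is thus counted for at most one member of $F$, which gives $\sum_{e\in F}\omega(e)\psi(e)\le1$.

Each sold request that is not thin has a first edge $e$ with $\psi(e)\ge\tau$, and its fare is $\omega(e)$. These edges are distinct because capacities are one. The claim follows. □

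Disjoint subnetworks do not detect this restriction. The next lemma is proved in Appendix B.

**Lemma 3.** *In the running example with $B=\bar qL^2+1$, every partition into subnetworks of size at most $\bar q$ has $Z_{NSEP}\ge Z_{DLP}/4$.*

**Proof of Theorem 2.** The running example is staged. Among the requests with a given set of first edges, the fraction still available at the start of their stage is the product of the values $\psi(e)$ of these edges. For thin requests, this product is below $\tau^d$. Thin requests therefore earn at most $\tau^d$ per stage in expectation.

Lemma 2 gives $Z\le1/\tau+K\tau^d$. Choosing $\tau=K^{-1/(d+1)}$ yields $Z\le2K^{1/(d+1)}$. On the other hand, Lemma 3 gives $Z_{NSEP}\ge K/(32d)$. □

**Running Example.** A seller with hindsight can keep each arriving request whose first edges are used by no other arriving request. This keeps each arrival with probability at least $1/2$. The kept requests are disjoint, because if two paths meet, one contains a first edge of the other. The expected hindsight optimum is thus at least $Z_{DLP}/2$ here, and it is at most $Z_{DLP}$ in every instance. Its worst-case ratio to $Z$ is therefore also $\Theta(L^{d/(d+1)})$, so Theorem 1 is a prophet inequality of optimal order.

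## 5. A linear program on overlapping subnetworks

In this section, all capacities are one. We change two features of $P_{NSEP}$. First, the subnetworks are paths toward the root, so they overlap. Second, their states record how much demand was *offered* on each edge, instead of what was sold.

Set

$$
\kappa=L^{-1/d},\qquad \lambda=\lceil2\ln(2L)\rceil+1.
$$

We first bound the depth. Each vertex at a depth $kL$, for $k=0,1,\dots$, is the root of a *piece* that contains its descendants down to depth $(k+2)L$. A request whose apex has depth in $[kL,(k+1)L)$ is assigned to the piece whose root lies at depth $kL$ on the way from the apex to the root of the tree. Its path lies in that piece. Pieces whose indices $k$ have the same parity are edge-disjoint.

Now fix a piece and consider only its requests. For a non-root vertex $v$, let $v^-$ be its parent and $e_v$ the edge between them. We use three kinds of objects:

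- A *profile* is a nondecreasing map from $\{1,\dots,T\}$ to $\{0,1/L,2/L,\dots,\lambda\}$.
- A *label* is a pair $\ell=(g^\ell,h^\ell)$ of profiles.
- A *state* $s$ of $v$ assigns a label $(g_u,h_u)$ to each non-root vertex $u$ on the path from the root of the piece to $v$.

The value $g_v(t)$ is meant to bound the total probability of the requests offered before period $t$ that use $e_v$. The value $h_v(t)$ does the same for those that use $e_{v^-}$ but not $e_v$. For an arm of $a$ with vertices $v_0,\dots,v_k$, starting at the apex, and a state $s$ of $v_k$, define

$$
R_{a,v_k}(s)=\sum_{m=2}^kh_{v_m}(t(a))+g_{v_k}(t(a)).
$$

This sum accounts for each earlier offered request that meets the arm exactly once, at the deepest edge they share.

The variable $\varrho_v(s)$ represents the probability of state $s$. For a vertex $v$ on the path of $a$, the variable $\xi_{a,v}(s)$ represents the probability that the state is $s$ and $a$ is offered. We abbreviate $\mu_a=\sum_s\xi_{a,v}(s)$, where $v$ is the apex of $a$. The root has only the empty state, which has probability one. The linear program of the piece is

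$$
P_{OV}:\qquad\max_{\varrho,\xi\ge0}\ \sum_ap_af_a\mu_a
$$

subject to the following constraints, for all indices for which they are defined:

$$
\sum_\ell\varrho_v(s,\ell)=\varrho_{v^-}(s),\qquad \xi_{a,v}(s)\le\varrho_v(s),\tag{3}
$$

$$
\sum_\ell\xi_{a,v}(s,\ell)=\xi_{a,v^-}(s)\quad\text{if }e_v\in a,\tag{4}
$$

$$
\sum_{b:\ t(b)<t,\ e_v\in b}p_b\,\xi_{b,v}(s)\le g_v(t)\,\varrho_v(s),\tag{5}
$$

$$
\sum_{b:\ t(b)<t,\ e_{v^-}\in b,\ e_v\notin b}p_b\,\xi_{b,v^-}(s)\le\sum_\ell h^\ell(t)\,\varrho_v(s,\ell),\tag{6}
$$

$$
\xi_{a,v}(s)=0\quad\text{if an arm of }a\text{ ends at }v\text{ and }R_{a,v}(s)>\lambda,\tag{7}
$$

$$
\sum_{a\ni i}p_a\mu_a\le1.\tag{8}
$$

Constraints (3) and (4) make overlapping subnetworks consistent. Constraints (5) and (6) give the profiles their meaning. Constraint (7) forbids offering a request after much conflicting demand has been offered, and (8) is the usual capacity constraint.

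Define

$$
Z_{OV}=Z_{DLP}(\kappa)+2\sum_{\text{pieces}}(\text{optimal value of }P_{OV}).
$$

There are at most $(T+1)^{\lambda L}$ profiles, and hence at most $(T+1)^{4\lambda L^2}$ states per vertex. The size is polynomial in $I$, $J$ and $T$ for each fixed $L$.

**Theorem 3.** *On every tree network with unit capacities, $Z\le Z_{OV}$, and a randomized policy earns at least*

$$
Z_{OV}\big/O\big(L^{(d-1)/d}\log^2L\big)
$$

*in expectation. For each fixed $L$, the bound and the policy can be computed in polynomial time.*

The proof combines three lemmas, proved in Appendices C, D and E. The second handles requests that are offered often, and the third handles those that are offered rarely.

**Lemma 4.** *$Z\le Z_{OV}$.*

**Lemma 5.** *Every feasible solution of $P_{OV}$ yields a plan for its piece that sells each request with $\mu_a\ge\kappa$ with probability at least $\kappa^{d-1}p_a\mu_a/(64\lambda^2)$.*

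**Lemma 6.** *With unit capacities, every feasible solution $x$ of $DLP(\kappa)$ yields a plan that sells each request $a$ with probability at least $x_a/12$ if $d=1$, and at least $x_a/(128\lceil\sqrt L\rceil)$ if $d=2$.*

**Proof of Theorem 3.** Lemma 4 is the first claim. Solve $P_{OV}$ in every piece. For each parity of $k$, the values $p_a\mu_a$ with $\mu_a<\kappa$ form a feasible solution of $DLP(\kappa)$, by (8) and the disjointness of the pieces. Let $H_0$ and $H_1$ be the objective contributions of the other requests for the two parities. Then

$$
Z_{OV}\le5Z_{DLP}(\kappa)+2H_0+2H_1.
$$

Running the plans of Lemma 5 in all pieces of one parity earns $\Omega(\kappa^{d-1}/\lambda^2)$ times $H_0$ or $H_1$, respectively. The plan of Lemma 6 earns $\Omega(\kappa^{d-1})Z_{DLP}(\kappa)$. Choose one of these three policies uniformly at random, and note that $\kappa^{d-1}=L^{-(d-1)/d}$. □

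**Running Example.** Let $d=1$ and $B=\bar qL^2+1$. Every partition into subnetworks of size at most $\bar q$ gives a bound of at least $L/32$. The optimal revenue is at most $2\sqrt L$, and $Z_{OV}=O(\sqrt L\log^2L)$.

## 6. Hardness for products with two arms

The policy of Lemma 5 makes independent random choices on the two arms of a request, and this costs a polynomial factor. We now show that coordinating the arms is computationally hard.

**Theorem 4.** *For every $\varepsilon>0$ and every sufficiently large fixed $L$, it is NP-hard to approximate $Z$ within a factor $L^{1/3-\varepsilon}$ on tree networks with unit capacities. No polynomial-time randomized policy guarantees this factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

A *game* is a bipartite multigraph in which each edge carries a set of allowed pairs of symbols from $\{1,\dots,Q\}$. We call its vertices *variables* and its edges *constraints*. Its *value* is the largest fraction of constraints satisfied by an assignment of symbols to the variables.

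Minzer & Zheng (2024) prove that, for every $\varepsilon>0$ and every sufficiently large power of two $Q$, it is NP-hard to distinguish games of value at least $3/4$ from games of value at most $Q^{\varepsilon-1}$. Weights on the constraints can be replaced by multiplicities at an additive error of $1/Q$. We may therefore take the two cases to be value at least $1/2$ and value at most $\delta:=2Q^{\varepsilon-1}$.

Given a game with $n$ constraints, we define trees $\mathcal T_0,\dots,\mathcal T_Q$. The tree $\mathcal T_0$ is a single vertex. The root of $\mathcal T_k$ has $2n$ children, called *ports*, of which $\deg(x)$ belong to variable $x$. Each port has $Q$ children, one per symbol, and each of these is the root of a copy of $\mathcal T_{k-1}$. The network is $\mathcal T_Q$, with unit capacities.

Consider a copy of $\mathcal T_k$ with $k\ge1$. Let $\Lambda$ be its share of all leaves, and let $M$ be the number of leaves of $\mathcal T_{k-1}$. We create one request, in a period of its own, for each choice of

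- a constraint between variables $x$ and $y$, and one of its allowed pairs $(\alpha,\beta)$;
- a port $\pi$ of $x$ and a port $\pi'$ of $y$;
- a leaf in branch $\alpha$ of $\pi$ and a leaf in branch $\beta$ of $\pi'$.

The request joins the two leaves. Its probability is $1/(4\deg(x)\deg(y)M^2)$ and its fare is $\Lambda/(2n)$. The requests of all copies of $\mathcal T_1$ arrive first, then those of $\mathcal T_2$, and so on.

This instance is staged, and its paths have at most $4Q$ edges. For fixed $Q$, its size is polynomial in $n$. The following lemma is proved in Appendix F.

**Lemma 7.**

*(i) If the game has value at least $1/2$, then $Z\ge Q/100$.*

*(ii) If the game has value at most $\delta$, then $Z\le2Q\delta^{1/3}$.*

**Proof of Theorem 4.** Let $Q$ be the largest power of two not exceeding $L/4$. The two values in Lemma 7 differ by a factor of $\delta^{-1/3}/200=\Omega(L^{(1-\varepsilon)/3})$. For large $L$, this exceeds $2L^{1/3-\varepsilon}$, which proves the first claim.

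On every sample path, the revenue is at most one per stage and hence at most $Q$. Simulating a policy with the stated guarantee would therefore distinguish the two cases with bounded error in polynomial time. □

## 7. Conclusion

On trees, the worst-case price of separability is $\Theta(L^{2/3})$, and on feeder networks it is $\Theta(L^{1/2})$. Disjoint subnetworks of a fixed size do not change these orders. For unit capacities and fixed $L$, overlapping subnetworks that record offered demand do. How much can be gained depends on the shape of the products. With one arm, a polylogarithmic gap is tractable. With two arms, a polynomial gap remains unless P = NP.

These are worst-case results. The constants are large, and $P_{OV}$ is too large for practical use in its present form. Our lower bounds use unit capacities and time-varying demand, so they do not conflict with the gains from disjoint subnetworks that have been observed in experiments.

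Three questions remain open. The first is the best tractable exponent for two arms, which lies between $1/3$ and $1/2$ for unit capacities. The second is whether Theorem 3 extends to arbitrary capacities, or to a program whose size is also polynomial in $L$. The third is the exact price of separability on trees when every capacity is at least two.

## Appendix A. Proof of Lemma 1

Since $w\le L$, any $L$ consecutive edges on a path toward the root contain at most $2L/w$ checkpoints. With probability at least $1/2$, none of them is marked. The marks above the apex of $a$ are independent of those in $G(a)$. Hence $a$ arrives and becomes a candidate with probability $\mathbb Ez_a\ge\theta x_a/2$.

Condition on this event. For the marks and the earlier periods, this is the same as conditioning on $a$ being open. We show that $a$ is then rejected with probability at most $1/2$.

We first record a fact that is used again in Appendix E:

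> (A.1) If $a$ is open, and $b$ contains no edge of $G(a)$ but meets $a$ outside the heads of $a$, then $b$ is not open.

Indeed, the shared edge lies below some $r\in G(a)$ on an arm of $a$. Since $r\notin b$, the apex of $b$ lies on this arm below $r$. The marked edge $r$ is therefore among the first $L$ edges above that apex.

Now form at most three groups of earlier candidates. There is one group for each $r\in G(a)$, consisting of the candidates that contain $r$. The remaining candidates form the last group. If $a$ is rejected, some group has at least $c_i/3$ members that use a common edge $i\in a$.

*The remaining candidates.* By (A.1), they meet $a$ only in its heads, which have at most $2w$ edges. For such a request $b$, the sets $G(b)$ and $G(a)$ are disjoint. The conditioning thus either leaves the marks in $G(b)$ unchanged or forces one of them to be absent, so $\mathbb E[z_b\mid a\text{ open}]\le\theta x_b$. The expected number of these candidates on edge $i$ is at most $\theta c_i$. By Markov's inequality, this group reaches its threshold on some edge with probability at most $6\theta w$. Since $w^{d+1}\le2^{d+1}L^d$, we have $\theta w\le\gamma$, and the probability is at most $6\gamma$.

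*The candidates that contain $r$.* Walk from $r$ along the path of $a$ in one direction. The number $N_i$ of earlier candidates that contain both $r$ and $i$ is nonincreasing along this walk. For $k\ge0$, let $i_k$ be the first edge of the walk with capacity in $[2^k,2^{k+1})$, if there is one. If $N_i\ge c_i/3$ for some $i$, then $N_{i_k}\ge n_k:=\lceil2^k/3\rceil$ for some $k$.

Given all marks, $N_{i_k}$ is a sum of independent Bernoulli variables. Its mean is at most $\gamma2^{k+1}$, because $z\le\gamma x$. Therefore

$$
\Pr(N_{i_k}\ge n_k)\le\frac{(\gamma2^{k+1})^{n_k}}{n_k!}\le(6\mathrm e\gamma)^{n_k}.
$$

The sequence $n_k$ is $1,1,2,3,6,\dots$, so these terms sum to at most $18\mathrm e\gamma$.

There are at most two choices of $r$ and two directions. The total rejection probability is at most $(6+72\mathrm e)\gamma<1/2$. □

## Appendix B. Proof of Lemma 3

We may treat each affine resource as a subnetwork of size one, since this only adds constraints. Call a request *scattered* if no two of its edges lie in the same subnetwork.

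Choose a request uniformly from one stage, and fix two positions on its path. Given the edge in the position of smaller or equal depth, the other edge is uniform on a set of at least $B-1$ edges. The two edges share a subnetwork with probability at most $\bar q/(B-1)=1/L^2$. There are at most $L^2/2$ pairs of positions. Hence the scattered requests account for at least half of $Z_{DLP}$.

We construct a solution of $P_{NSEP}$ that offers each scattered request with probability $1/2$ and offers nothing else. We proceed by induction over the periods. Let $\nu_n$ be the distribution of subnetwork $n$ that flow balance prescribes for the current period, and let $r_i$ denote the remaining capacity of edge $i$. The probability of $r_i=0$ equals the expected sales on $i$ so far, which is at most $1/8$.

If the current request $a$ is not scattered, use the product of the distributions $\nu_n$ and offer nothing. Otherwise, offer $a$ with probability $1/2$, and draw the subnetworks independently given this decision:

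- A subnetwork with no edge of $a$ has distribution $\nu_n$.
- A subnetwork that contains the edge $i\in a$ has distribution $\nu_n(\cdot\mid r_i=1)$ if $a$ is offered, and $2\nu_n-\nu_n(\cdot\mid r_i=1)$ if not.

The last expression is a distribution because $\nu_n(r_i=1)\ge1/2$. Every subnetwork has marginal $\nu_n$, and $a$ is offered only when it is available. The solution is therefore feasible, and its value is at least $Z_{DLP}/4$. □

## Appendix C. Proof of Lemma 4

We use a standard inequality. Let $Y_1,\dots,Y_n\in[0,1]$ be adapted to a filtration, and let $M_k$ be the conditional mean of $Y_k$ given the past. By convexity, the conditional mean of $\mathrm e^{-Y_k}$ is at most $1-(1-1/\mathrm e)M_k\le\mathrm e^{-M_k/2}$. Thus $\mathbb E\exp\sum_k(M_k/2-Y_k)\le1$, and

$$
\Pr\Big(\sum_kM_k\ge2\sum_kY_k+2\sigma\Big)\le\mathrm e^{-\sigma}\qquad\text{for all }\sigma\ge0.\tag{C.1}
$$

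Run an optimal policy, and let $A$ be the random set of requests that it offers. With $y_a=\Pr(a\in A)$, request $a$ is sold with probability $p_ay_a$. Therefore $Z=\sum_ap_af_ay_a$, and $\sum_{a\ni i}p_ay_a\le1$ for every edge $i$. The requests with $y_a<\kappa$ contribute at most $Z_{DLP}(\kappa)$ to $Z$.

Define

$$
D_a=\sum_{b\in A,\ b\prec a}p_b,\qquad A'=\{a\in A:D_a\le\lambda-1\}.
$$

For each period before $t(a)$, take the indicator that a request meeting $a$ is sold in that period. The conditional means of these indicators sum to $D_a$. If $a\in A$, all the indicators are zero. By (C.1),

$$
\Pr(a\in A\setminus A')\le\mathrm e^{-(\lambda-1)/2}\le\frac1{2L}\le\frac\kappa2.
$$

Hence $\Pr(a\in A')\ge y_a/2$ whenever $y_a\ge\kappa$. It remains to find, in each piece, a feasible solution of $P_{OV}$ with $\mu_a=\Pr(a\in A')$.

The requests in $A'$ that use a given edge have total probability at most $\lambda$. Indeed, those in the last period in which such a request occurs contribute at most one, and the earlier ones at most $\lambda-1$.

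Compute $g_v(t)$ and $h_v(t)$ according to their intended meaning, using the requests of the piece that lie in $A'$, and round up to multiples of $1/L$. Set $h_v=0$ for children of the root. These functions are profiles. Let $\varrho_v(s)$ be the probability of state $s$, and let $\xi_{a,v}(s)$ be the probability of state $s$ together with $a\in A'$.

Constraints (3)–(6) and (8) hold by construction. If $a\in A'$ and one of its arms ends at $v$, then $R_{a,v}$ is at most $D_a\le\lambda-1$ before rounding. It has at most $L$ terms, so rounding adds at most one. This gives (7). □

## Appendix D. Proof of Lemma 5

*Step 1: The plan.* Draw labels from the root downward. If a vertex has state $s$, each child $v$ independently receives label $\ell$ with probability $\varrho_v(s,\ell)/\varrho_{v^-}(s)$. The resulting state $s_v$ has distribution $\varrho_v$.

Put $U_{a,v}=\xi_{a,v}(s_v)/\varrho_v(s_v)$. By (3) and (4), these values lie in $[0,1]$ and form a martingale along each arm of $a$, with mean $\mu_a$. Let $W_a$ be the product of $U_{a,v}$ over the lower ends $v$ of the arms of $a$, and set

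$$
z_a=\frac{p_aW_a}{16\lambda^2}.
$$

Fix $a$ with $\mu_a\ge\kappa$. Its arms are independent given the state of the apex. Jensen's inequality therefore yields

$$
\mathbb EW_a\ge\mu_a^d\ge\kappa^{d-1}\mu_a\ge1/L.\tag{D.1}
$$

*Step 2: Conflicts on one arm.* Let $\mathcal H$ be the information in the states of all vertices on the path of $a$. It determines $W_a$. Fix an arm $v_0,\dots,v_k$ of $a$, and write $t=t(a)$.

Suppose that $b\prec a$ meets this arm, and that $e_{v_m}$ is the deepest edge they share on it. The arm of $b$ that contains this edge either ends at $v_m$ or continues through vertices whose labels are not part of $\mathcal H$. The martingale property gives $\mathbb E[W_b\mid\mathcal H]\le U_{b,v_m}$. We sum over these requests $b$, using (6) for $m<k$ and (5) for $m=k$:

$$
\sum_bp_b\,\mathbb E[W_b\mid\mathcal H]\ \le\ \Gamma:=\sum_{m=2}^k\mathbb E\big[h_{v_m}(t)\mid s_{v_{m-1}}\big]+g_{v_k}(t).
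$$

Apply (C.1) to the variables $h_{v_m}(t)/\lambda$ with $\sigma=\ln(4L)\le\lambda$. Except with probability $1/(4L)$, we obtain

$$
\Gamma\le2R_{a,v_k}(s_{v_k})+2\lambda^2.
$$

If $W_a>0$, then (7) gives $R_{a,v_k}(s_{v_k})\le\lambda$, and the right-hand side is at most $4\lambda^2$.

*Step 3: The probability of a sale.* Let $\mathcal E$ be the event that the exception in Step 2 occurs on neither arm. It is determined by $\mathcal H$, and it fails with probability at most $1/(2L)$. By (D.1) and $W_a\le1$, we have $\mathbb E[W_a1_{\mathcal E}]\ge\mathbb EW_a/2$.

On $\mathcal E\cap\{W_a>0\}$, Step 2 gives $\mathbb E[\sum_{b\prec a}z_b\mid\mathcal H]\le1/2$. Applying (2) on this event, request $a$ is sold with probability at least

$$
\tfrac12\,\mathbb E[z_a1_{\mathcal E}]\ \ge\ \frac{p_a\,\mathbb EW_a}{64\lambda^2}.
$$

The lemma follows from (D.1). □

## Appendix E. Proof of Lemma 6

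### E.1. The case $d=1$

Here $x_a\le p_a/L$. For each edge $e$, list the requests with first edge $e$ in depth-first order of their lower endpoints. Lay out their masses $x_a$ consecutively, and cut the result into *bundles* of mass $1/L$. The last bundle may be lighter, and a request may be split between bundles. The *footprint* of a bundle is the union of the edge sets of its requests.

Fix an edge $i$. In the list for $e$, the requests that use $i$ are consecutive. If their mass is $m$, they belong to at most $Lm+2$ bundles. At most $L$ choices of $e$ are relevant, and the corresponding masses sum to at most one. Thus $i$ lies in at most $3L$ footprints.

Color the bundles greedily in order of increasing depth of their first edge, giving different colors to footprints that share an edge. An earlier footprint that shares an edge with the current one contains its first edge. Hence $3L$ colors suffice.

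Choose one of the $3L$ colors uniformly. Let $z_a$ be $L/2$ times the mass of $a$ in bundles of that color. Then $z_a\le p_a$ and $\mathbb Ez_a=x_a/6$. The chosen footprints are disjoint, and the values $z_a$ within a chosen bundle sum to at most $1/2$. By (2), request $a$ is sold with probability at least $x_a/12$.

### E.2. The case $d=2$

Here $x_a\le p_a/\sqrt L$. We use the checkpoints and heads of Section 3, now with

$$
w=\lceil\sqrt L\rceil,\qquad \varphi=\frac1{4w},\qquad \theta=\frac1{32w}.
$$

For a pair $G$ of checkpoints, let $m_G=\sum_{a:G(a)=G}x_a$, and call $G$ *heavy* if $m_G>\varphi$. We toss two kinds of independent coins:

- Each checkpoint has a single coin, which marks it with probability $\varphi$.
- Each heavy pair $G$ has a pair coin, which marks both of its edges with probability $\varphi m_G$.

By the capacity constraint, a checkpoint is marked with probability at most $2\varphi$.

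The *own coins* of $a$ are the pair coin of $G(a)$ if this is a heavy pair, and the single coins of $G(a)$ otherwise. They all succeed with some probability $o_a\ge\varphi^2$. Call $a$ open if they all succeed and none of the first $L$ edges above its apex is marked. Set $z_a=\theta x_a/o_a$ if $a$ is open, and $z_a=0$ otherwise. Since $w\le2\sqrt L$, we have $z_a\le p_a$.

At most $w$ checkpoints lie among those $L$ edges, and the coins that can mark them are not own coins of $a$. Hence $\mathbb Ez_a\ge(1-2\varphi w)\theta x_a=\theta x_a/2$.

Condition on $a$ being open. This forces its own coins to succeed, forces certain others to fail, and leaves the rest unchanged. Fact (A.1) still holds, so only requests that meet a head of $a$ matter. Their contributions to $\mathbb E[\sum_{b\prec a}z_b\mid a\text{ open}]$ are bounded as follows:

- Requests that share no own coin with $a$ have total mass at most $2w$. They contribute at most $2w\theta$.
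- Requests that share exactly one single coin contain an edge of $G(a)$, so their total mass is at most two. They contribute at most $2\theta/\varphi$.
- Requests that share two single coins or a pair coin have $G(b)=G(a)$. They contribute at most $\theta m_{G(a)}/o_a$, which is at most $\theta/\varphi$ whether or not $G(a)$ is heavy.

The total is at most $14w\theta<1/2$. By (2), request $a$ is sold with probability at least $\theta x_a/4=x_a/(128w)$. □

## Appendix F. Proof of Lemma 7

### F.1. Proof of part (i)

Fix an assignment that satisfies at least $n/2$ constraints. At every port, *reserve* the branch of the symbol assigned to its variable. Call a copy of $\mathcal T_k$ *active* if it lies in no reserved branch. Call a request *admitted* if it belongs to an active copy and both of its arms enter reserved branches at the ports of that copy. The policy sells admitted requests whenever possible and rejects all others.

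Below its two ports, an admitted request stays in branches that contain no active copy. Two admitted requests can therefore meet only if they belong to the same copy and share a port. The admitted requests through a given port have total probability at most $1/4$. Hence each admitted request finds its path available with probability at least $1/2$.

Each satisfied constraint contributes admitted requests of total probability $1/4$. An active copy with leaf share $\Lambda$ thus earns at least

$$
\frac12\cdot\frac n8\cdot\frac{\Lambda}{2n}=\frac\Lambda{32}.
$$

For $m=0,\dots,Q-1$, the active copies of $\mathcal T_{Q-m}$ have total leaf share $(1-1/Q)^m\ge1/\mathrm e$. Therefore $Z\ge Q/(32\mathrm e)\ge Q/100$.

### F.2. Proof of part (ii)

Fix a policy, a value $\tau>0$, and a copy of $\mathcal T_k$ with leaf share $\Lambda$. Condition on the history at the start of its stage. For a port $\pi$, let $\psi_{\pi,\alpha}$ be the fraction of the leaves in branch $\alpha$ that are joined to $\pi$ by unsold edges. The edge $e$ above $\pi$ has $\psi(e)=\frac1Q\sum_\alpha\psi_{\pi,\alpha}$. Call $\pi$ thin if $\psi(e)<\tau$.

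The thin requests of this copy that are still available have total probability $S/4$, where

$$
S=\sum_{\text{constraints }(x,y)}\ \frac1{\deg(x)\deg(y)}\sum_{\substack{\pi\text{ thin port of }x\\ \pi'\text{ thin port of }y}}\ \sum_{(\alpha,\beta)\text{ allowed}}\psi_{\pi,\alpha}\,\psi_{\pi',\beta}.
$$

Construct a random assignment, independently across variables. For each variable, choose one of its ports $\pi$ uniformly. If $\pi$ is thin, assign symbol $\alpha$ with probability $\psi_{\pi,\alpha}/(\tau Q)$. These probabilities sum to less than one. In all remaining cases, assign an arbitrary symbol.

The expected number of satisfied constraints is at least $S/(\tau Q)^2$, and it cannot exceed $\delta n$. Hence $S\le\delta n\tau^2Q^2$, and the thin requests of this copy earn at most $\delta\tau^2Q^2\Lambda$ in expectation.

The leaf shares sum to one in each of the $Q$ stages. Lemma 2 now gives

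$$
Z\le\frac1\tau+\delta\tau^2Q^3.
$$

Choosing $\tau=1/(Q\delta^{1/3})$ yields $Z\le2Q\delta^{1/3}$. □
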